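\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newcommand{\alt}{\mathrm{alt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Post}{\operatorname{Post}}
\newcommand{\sat}{\operatorname{sat}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
Pola, Pepe and Di Benedetto proved that incrementally input--delay--to--state stable systems with a smooth unknown delay have finite alternating approximately bisimilar models. Their sampling time must be large, and their sampled system lets the delay jump at every sampling instant. We study the sampled system in which the bounds on the delay also hold across sampling instants. The plant is only required to be locally Lipschitz and incrementally globally asymptotically stable, with bounded trajectories and bounded piecewise constant inputs. For delays in $[\Delta_{\min},\Delta_{\max}]$ with $|\dot\Delta|\le d$, finite bisimilar models of every precision exist for every sampling time $\tau$. If also $|\ddot\Delta|\le M$, they exist for all such plants if and only if
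\[
\tau\ \ge\ 2\min\bigl\{d/M,\ \sqrt{(\Delta_{\max}-\Delta_{\min})/M}\bigr\}.
\]
For every $\tau$, and for bounds on derivatives of any order, there is still a finite model related to the plant by alternating approximate simulations in both directions. For bounds of order at most two and computable data, all these models can be computed. The earlier existence theorem is recovered without its differentiability assumptions and gain functions.
\end{abstract}

\title[A Sampling Threshold for Symbolic Models of Time--Delay Systems]{Symbolic Models for Incrementally Stable Time--Delay Systems: an Exact Sampling Threshold for Delays with Bounded Rate and Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\textbf{keywords:} Time--delay systems, symbolic models, alternating approximate bisimulation, incremental stability, sampling time.

\section{Introduction}

Delays caused by transport or communication are seldom known exactly. What is usually available is a range for the delay, together with bounds on how fast it can change. A symbolic model is a finite transition system that can replace such a plant when a controller is sought for a logic specification, so that the design becomes a finite game against the delay.

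For incrementally stable systems without delay, approximately bisimilar models were obtained in \cite{PGT08}. Disturbances were treated in \cite{PT09}, where alternating approximate bisimulation was introduced, and in \cite{BPD12}, where the models became computable. Known constant delays were studied in \cite{PPDT10}. Later work covers infinite dimensional systems \cite{Gir14}, retarded jump--diffusions \cite{JZ20}, network delays that are multiples of the sampling time \cite{ZMKA}, possibly unstable time--delay systems \cite{PBPPD19} and feedback refinement relations \cite{RD20}.

The closest result to ours is the main theorem of Pola, Pepe and Di Benedetto \cite[Theorem 5.8]{PPD}. It gives finite alternating approximately bisimilar models when the delay is unknown and has bounded first and second derivatives. It assumes incremental input--delay--to--state stability ($\delta$--IDSS), a continuously differentiable vector field, and a sampling time $\tau>2\Delta_{\max}$ so large that one period is contracting. Moreover, the system being approximated chooses the delay on each period independently of the previous periods, as is also done for disturbances in \cite{BPD12}. A slowly drifting delay is thus replaced by one that can jump across its whole range at each sampling instant. The resulting error need not vanish as the quantization is refined (Section~\ref{sec:example}). Finally, the computable model of \cite[Theorem 6.2]{PPD} comes with an alternating simulation in one direction only.

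In this paper the bounds on the delay hold on the whole time axis, and the sampled state includes the derivatives of the delay that must be continuous. We assume that the plant is locally Lipschitz, has bounded trajectories, and is incrementally globally asymptotically stable ($\delta$--GAS) for equal inputs and equal delays. Inputs are bounded and piecewise constant. Our main result, Theorem~\ref{thm:main}, has four parts.
First, finite bisimilar models exist for every $\tau$ if the delay has bounded rate. The same holds if the delay is chosen anew in each period from any set of measurable signals, a case which contains the existence statement of \cite{PPD}.
Second, under the bounds $|\dot\Delta|\le d$ and $|\ddot\Delta|\le M$ considered in \cite{PPD}, they exist whenever $\tau$ is at least
\begin{equation}\label{taustar}
\tau^{*}=2\min\bigl\{d/M,\ \sqrt{(\Delta_{\max}-\Delta_{\min})/M}\bigr\}.
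\end{equation}
Third, this threshold is exact: for every $\tau<\tau^*$ some linear plant satisfying our assumptions has no finite bisimilar model of small precision.
Fourth, for every $\tau$ and for convex constraints of any order, one finite model is related to the plant by alternating approximate simulations in both directions.

The passage from the delay to the plant is a standard shadowing argument, in the spirit of \cite{PT09,Gir14}. The difficulty lies in the delay itself. It behaves as a double integrator with state constraints, which is not incrementally stable, so the bisimulation theorems above do not apply to it. The number $\tau^*$ is the longest time for which the delay can accelerate at the full rate. Below it, an adversary can preserve a difference of speed between two delays forever. At or above it, the one--period reachable sets are nonexpansive in a suitable metric, with slack to absorb rounding except near two corner moves, and those two moves generate a discrete set. To our knowledge this threshold is new. For exact equivalences of hybrid automata, it is well known that finiteness may depend on whether simulation or bisimulation is required \cite{Hen96}.

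Section 2 describes the plants and the delays, Section 3 the stability assumptions, and Section 4 the equivalences. Section 5 proves the main result and Section 6 makes it effective. Section 7 revisits the example of \cite{PPD}, and Section 8 concludes. Notation is collected in the Appendix.

\section{Time--Delay Systems and Delay Generators}

Fix a sampling time $\tau>0$ and bounds $0\le\Delta_{\min}<\Delta_{\max}$. The plant is
\begin{equation}\label{plant}
\Sigma:\qquad \dot x(t)=f\bigl(x(t),x(t-\Delta(t)),u(t-r)\bigr)\ \text{ for a.e. }t\ge0,\qquad x_0=\xi_0 .
\end{equation}
Its state is $x_t\in\mathcal C=C^0([-\Delta_{\max},0];\R^n)$, and $r\ge 0$ is a constant input delay.

\medskip
\textbf{Assumption (H.0).}
\begin{itemize}
\item $f:\R^n\times\R^n\times\R^m\to\R^n$ is Lipschitz on bounded sets, and $\xi_0$ is Lipschitz;
\item $u(t-r)=a_k$ for $t\in[k\tau,(k+1)\tau[$, where the $a_k$ range over a nonempty bounded set $U\subset\R^m$.
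\end{itemize}
\medskip

As in \cite{PPD}, an input value is attached to the period in which it acts, so $r$ plays no further role. Admissible delays are described by a graph.

\begin{definition}
A \emph{delay generator} $\G$ consists of a set of nodes, an initial node, and a set of edges $(z,b,z')$, where $z,z'$ are nodes and the label $b:[0,\tau]\to[\Delta_{\min},\Delta_{\max}]$ is measurable. Every node has an outgoing edge. A \emph{signal} of $\G$ is the concatenation of the labels along an infinite path, which may start at any node.
\end{definition}

The setting of \cite{PPD} is that of a generator with one node. To impose constraints at all times, let $s\ge1$ and let $\Omega\subset[\Delta_{\min},\Delta_{\max}]\times\R^s$ be a compact convex set whose interior contains a point $(\Delta^\circ,0,\dots,0)$. We call $\Omega$ a \emph{convex constraint of order $s$}. Let $\mathcal D(\Omega)$ be the set of $\Delta\in C^{s-1}(\R)$ such that $\Delta^{(s-1)}$ is Lipschitz and $(\Delta,\dot\Delta,\dots,\Delta^{(s)})\in\Omega$ almost everywhere. The \emph{jet} of $\Delta$ at $t$ is $(\Delta(t),\dots,\Delta^{(s-1)}(t))$. The set $Z$ of all jets of members of $\mathcal D(\Omega)$ is bounded and convex.

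The generator $\G(\Omega)$ has nodes $Z\cup\{\star\}$ and initial node $\star$. Each $\Delta\in\mathcal D(\Omega)$, with jets $z$ at $0$ and $z'$ at $\tau$, gives the edges $(z,b,z')$ and $(\star,b,z')$, where $b=\Delta|_{[0,\tau]}$. Functions satisfying the constraint can be glued where their jets agree. Hence the signals of $\G(\Omega)$ are exactly the restrictions to $[0,\infty[$ of members of $\mathcal D(\Omega)$, and each arises from a path starting at $\star$. For $d,M>0$ we write
\begin{align*}
\G_1&=\G([\Delta_{\min},\Delta_{\max}]\times[-d,d]),\\
\G_2&=\G([\Delta_{\min},\Delta_{\max}]\times[-d,d]\times[-M,M]).
\end{align*}

\section{Incremental Stability and Shadowing}

The following assumptions refer to a given generator $\G$. They include the existence of the solutions that appear in them.

\medskip
\textbf{Assumption (H.1).} There is $B_X$ such that $\|x_t(\xi_0,u,\Delta)\|_\infty\le B_X$ for all $t\ge0$, all inputs $u$ and all signals $\Delta$ of $\G$.

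\medskip
\textbf{Assumption (H.2).} $\Sigma$ is $\delta$--GAS (compare \cite{Ang02}): there is a $\mathcal{KL}$ function $\beta$ such that, for all $\phi,\psi\in\mathcal C$, all inputs $u$, all signals $\Delta$ of $\G$ and all $t\ge0$,
\begin{equation}\label{gas}
\|x_t(\phi,u,\Delta)-x_t(\psi,u,\Delta)\|_\infty\le\beta(\|\phi-\psi\|_\infty,t).
\end{equation}

When a single precision $\varepsilon$ is wanted, (H.2) may be replaced by a condition on one period.

\medskip
\textbf{Assumption (H.2$'$).} Inequality \eqref{gas} holds for $t\in[0,\tau]$, and $\beta(\varepsilon,\tau)<\varepsilon$.
\medskip

\begin{remark}\label{rem:compare}
With equal inputs and equal delays, the $\delta$--IDSS inequality of \cite{PPD} reduces to \eqref{gas}. So the input--to--state stability and $\delta$--IDSS assumed there imply (H.1) and (H.2) for $\G_2$. They also imply them for $\G_1$, by mollifying the delay and passing to the limit. For the one--node generator used there, the hypotheses of \cite[Theorem 5.8]{PPD} imply (H.2$'$), and condition (A.7.3) of that paper gives (H.1) by induction on the periods.
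\end{remark}

Fix $\varepsilon>0$. Define $\tilde f$ by projecting the first two arguments of $f$, coordinate by coordinate, onto the ball of radius $B_X+\beta(\varepsilon,0)$. On $\R^n\times\R^n\times U$ this function is bounded and has a global Lipschitz constant $\kappa$. Let $L>0$ bound both $\|\tilde f\|$ and the Lipschitz constant of $\xi_0$, and let $\mathcal X\subset\mathcal C$ be the set of $L$--Lipschitz functions.

Let $\Psi(\phi,a,b)$ be the state at time $\tau$ of the equation with vector field $\tilde f$, initial state $\phi$, input value $a$ and delay $b$. It belongs to $\mathcal X$ when $\phi$ does. For $\phi,\phi'\in\mathcal X$, Gronwall's inequality gives
\begin{equation}\label{gronwall}
\|\Psi(\phi,a,b)-\Psi(\phi',a',b')\|_\infty\le\Gamma\bigl(\|\phi-\phi'\|_\infty+\|a-a'\|+\|b-b'\|_\infty\bigr),
\end{equation}
where $\Gamma=e^{2\kappa\tau}\max\{1,\kappa\tau,\kappa\tau L\}$. This estimate replaces the gain functions of $\delta$--IDSS.

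\begin{lemma}\label{lem:shadow}
Assume (H.0), (H.1), and either (H.2) or (H.2$'$). There is $\eta>0$ with the following property. Let $\phi_k=x_{k\tau}$ be the states of $\Sigma$ produced by inputs $a_k$ and by the labels $b_k$ of a path of $\G$. Let $\hat\phi_k\in\mathcal X$, $\hat a_k\in U$ and measurable $\hat b_k:[0,\tau]\to[\Delta_{\min},\Delta_{\max}]$ satisfy $\|\hat\phi_0-\xi_0\|_\infty\le\eta$ and, for $k<\bar k$,
\[
\|\hat a_k-a_k\|\le\eta,\qquad\|\hat b_k-b_k\|_\infty\le\eta,\qquad
\|\hat\phi_{k+1}-\Psi(\hat\phi_k,\hat a_k,\hat b_k)\|_\infty\le\eta .
\]
Then $\|\hat\phi_k-\phi_k\|_\infty\le\varepsilon$ for all $k\le\bar k$.
\end{lemma}

\begin{proof}
Under (H.2), choose $\varepsilon_1\in\,]0,\varepsilon]$ with $\beta(\varepsilon_1,0)\le\varepsilon/2$, then $N\ge1$ with $\beta(\varepsilon_1,N\tau)\le\varepsilon_1/2$, and put $\eta=\varepsilon_1/(6N\Gamma^N)$. Under (H.2$'$), put $\varepsilon_1=\varepsilon$, $N=1$ and $\eta=(\varepsilon-\beta(\varepsilon,\tau))/(3\Gamma)$.

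Suppose $\|\hat\phi_k-\phi_k\|_\infty\le\varepsilon_1$, which is true for $k=0$. For $j\le N$, let $\psi_j$ be the state of $\Sigma$ reached from $\hat\phi_k$ after $j$ periods with the labels $(a_k,b_k),(a_{k+1},b_{k+1}),\dots$. By (H.1) and \eqref{gas}, this solution stays where $f=\tilde f$. By \eqref{gronwall},
\[
\|\hat\phi_{k+j}-\psi_j\|_\infty\le(2\Gamma+1)(1+\dots+\Gamma^{j-1})\eta\le3N\Gamma^N\eta .
\]
Hence $\|\hat\phi_{k+j}-\phi_{k+j}\|_\infty\le\beta(\varepsilon_1,j\tau)+3N\Gamma^N\eta$. The right side is at most $\varepsilon$ for $1\le j\le N$, and at most $\varepsilon_1$ for $j=N$. Induction on blocks of $N$ periods finishes the proof.
\end{proof}

\section{Symbolic Models and Approximate Equivalences}

\begin{definition}\label{def:ts}
A \emph{transition system} $T=(Q,q^0,A\times B,\to,\mathcal C,H)$ has a set of states $Q$, an initial state $q^0$, a nonempty set $A$ of control labels, a set $B$ of disturbance labels, and an output map $H:Q\to\mathcal C$. Each state $q$ has a nonempty set $B(q)\subseteq B$ of enabled labels, and exactly one successor for each $(a,b)\in A\times B(q)$. The system is \emph{finite} if $Q$, $A$ and $B$ are finite.
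\end{definition}

Thus all nondeterminism is recorded in the disturbance labels and is resolved by the adversary.

\begin{definition}[\cite{PT09}]
A relation $R\subseteq Q_1\times Q_2$ containing $(q_1^0,q_2^0)$ is an \emph{alternating $\varepsilon$--approximate} (A$\varepsilon$A) \emph{simulation} from $T_1$ to $T_2$ if every $(q_1,q_2)\in R$ satisfies:
\begin{itemize}
\item[(i)] $\|H_1(q_1)-H_2(q_2)\|_\infty\le\varepsilon$;
\item[(ii)] $\forall a_1\in A_1\ \exists a_2\in A_2\ \forall b_2\in B_2(q_2)\ \exists b_1\in B_1(q_1)$ such that the pair of successors lies in $R$.
\end{itemize}
We then write $T_1\preceq^\alt_\varepsilon T_2$. If in addition $R^{-1}$ is an A$\varepsilon$A simulation from $T_2$ to $T_1$, then $R$ is an A$\varepsilon$A \emph{bisimulation}, and we write $T_1\cong^\alt_\varepsilon T_2$.
\end{definition}

The sampled plant $T_\tau(\Sigma,\G)$ has states $(\phi,z)$, with $\phi\in\mathcal C$ and $z$ a node, and output $\phi$. It starts from $\xi_0$ and the initial node. Its control labels are the points of $U$, and the disturbance labels enabled at $(\phi,z)$ are the edges leaving $z$. The successor under $a$ and $(z,b,z')$ is $(x_\tau(\phi,a,b),z')$. For the one--node generator of \cite{PPD}, this is the system $T_\tau(\Sigma)$ of that paper, with its piecewise constant inputs.

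We compare generators by a version of approximate simulation \cite{GP07} in which distances are measured on labels.

\begin{definition}
A relation $S$ between the nodes of $\G$ and $\hat\G$, containing the pair of initial nodes, is an \emph{$\eta$--simulation} from $\G$ to $\hat\G$ if, for each $(z,q)\in S$ and each edge $(z,b,z')$, there is an edge $(q,\hat b,q')$ with $\|b-\hat b\|_\infty\le\eta$ and $(z',q')\in S$. We then write $\G\preceq_\eta\hat\G$. If $S^{-1}$ is also an $\eta$--simulation, we write $\G\cong_\eta\hat\G$.
\end{definition}

Both kinds of relations can be composed, and the precisions add.

\section{Existence of Symbolic Models}

\subsection{From Delay Generators to Symbolic Models}

Let $\eta$ be given by Lemma~\ref{lem:shadow}, and let $\hat U$ be a finite $\eta$--dense subset of $U$. Choose $h$ with $\Delta_{\max}/h\in\mathbb N$ and $4Lh\le\eta$. Let $\mathcal X_h$ be the set of functions in $\mathcal X$ that are affine between consecutive multiples of $h$ and take values in $Lh\mathbb Z^n$ at these multiples. Bounded subsets of $\mathcal X_h$ are finite. Each $\phi\in\mathcal X$ is within $\eta/2$ of $\mathcal X_h$, because rounding its nodal values down to $Lh\mathbb Z^n$ preserves the Lipschitz bound.

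Given a generator $\hat\G$, define a transition system $\hat T$ as follows:
\begin{itemize}
\item the initial state consists of an element of $\mathcal X_h$ within $\eta$ of $\xi_0$, and the initial node of $\hat\G$;
\item the control labels are the points of $\hat U$, and the labels enabled at $(\hat\phi,q)$ are the edges leaving $q$;
\item the successor of $(\hat\phi,q)$ under $\hat a$ and $(q,\hat b,q')$ is $(\hat\phi',q')$, where $\hat\phi'$ is a fixed element of $\mathcal X_h$ within $\eta$ of $\Psi(\hat\phi,\hat a,\hat b)$;
\item the states are the reachable pairs $(\hat\phi,q)$, and the output is $\hat\phi$.
\end{itemize}

\begin{theorem}\label{thm:transfer}
Under the assumptions of Lemma~\ref{lem:shadow}, let $T=T_\tau(\Sigma,\G)$, and let $\hat\G$ have finitely many nodes and satisfy $\G\preceq_\eta\hat\G\preceq_\eta\G$. After deletion of redundant disturbance labels, $\hat T$ is finite and $T\preceq^\alt_\varepsilon\hat T\preceq^\alt_\varepsilon T$. If $\G\cong_\eta\hat\G$, then $T\cong^\alt_\varepsilon\hat T$.
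\end{theorem}

\begin{proof}
Let $S$ be a relation between the nodes of $\G$ and $\hat\G$. Consider two finite runs of $T$ and $\hat T$, of equal length and starting at the initial states. Call them $S$--matched if their nodes are related by $S$ at every step, and their inputs and their delay segments differ by at most $\eta$ in every period. Let $R(S)$ be the set of pairs of final states of $S$--matched runs. By Lemma~\ref{lem:shadow}, the outputs of such a pair differ by at most $\varepsilon$.

Suppose that $S^{-1}$ is an $\eta$--simulation. Answer a control $a\in U$ by some $\hat a\in\hat U$ within $\eta$, and answer any edge of $\hat\G$ by a matching edge of $\G$. This extends matched runs, so $R(S)$ is an A$\varepsilon$A simulation from $T$ to $\hat T$. In the same way every run of $\hat T$ is matched by a run of $T$ with the same inputs. So all outputs of $\hat T$ have norm at most $B_X+\varepsilon$, and $\hat T$ has finitely many states.

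Suppose that $S$ is an $\eta$--simulation. Answer $\hat a\in\hat U$ by $a=\hat a$, and any edge of $\G$ by a matching edge of $\hat\G$. This shows that $R(S)^{-1}$ is an A$\varepsilon$A simulation from $\hat T$ to $T$. If a single $S$ has both properties, $R(S)$ is a bisimulation.

Finally, call two edges of $\hat\G$ equivalent if they have the same source and give the same successor for every state and control of $\hat T$. There are finitely many classes, and keeping one edge from each affects none of the relations.
\end{proof}

\subsection{Finite Approximation of Delay Generators}

For a finite set $F\subset Z$, let $\G(\Omega)|F$ have the nodes $F\cup\{\star\}$ and those edges of $\G(\Omega)$ whose labels have both end jets in $F$. For the sets $F$ below, the proofs show that every node keeps an outgoing edge. The identity relation gives $\G(\Omega)|F\preceq_0\G(\Omega)$.

In each relation below, every $z\in Z$ is related to some $q\in F$. Therefore the pair $(\star,\star)$ can be added to the relation, and we do not mention it again: an edge leaving $\star$ is matched by treating it as an edge leaving the initial jet of its label.

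The first proposition shrinks a signal before rounding it, as in the inner approximations of \cite{BPD12}.

\begin{proposition}\label{prop:convex}
For every convex constraint $\Omega$ and all $\tau,\eta>0$, there is a finite $F\subset Z$ such that $\G(\Omega)\preceq_\eta\G(\Omega)|F$.
\end{proposition}

\begin{proof}
Translate so that $\Delta^\circ=0$. Let $\Omega$ contain the ball of radius $r_0$ about the origin and lie in the ball of radius $r_1$. Choose $\lambda\in\,]0,1[$ with $2\lambda r_1\le\eta$. A polynomial $P$ of degree at most $2s-1$ is determined linearly by its jets at $0$ and $\tau$, which may be prescribed freely. So there is $\delta>0$ such that $\|(P,\dots,P^{(s)})\|\le\lambda r_0$ on $[0,\tau]$ whenever both jets have norm at most $\delta$.

Let $F$ be $\delta$--dense in $Z$, and relate $z$ to $q$ when $\|q-(1-\lambda)z\|\le\delta$. Since $(1-\lambda)Z\subset Z$, each $z$ is related to some $q\in F$. Given a related pair $(z,q)$ and an edge $(z,b,z')$, choose $q'$ related to $z'$. Let $P$ have the jets $q-(1-\lambda)z$ and $q'-(1-\lambda)z'$, and put $\hat b=(1-\lambda)b+P$. Then
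\[
(\hat b,\dots,\hat b^{(s)})\in(1-\lambda)\Omega+\lambda\Omega=\Omega\quad\text{a.e.},
\]
and the end jets of $\hat b$ are $q,q'\in Z$. By gluing, $(q,\hat b,q')$ is an edge. Also $\|\hat b-b\|_\infty\le\lambda r_1+\lambda r_0\le\eta$.
\end{proof}

This relation need not be a bisimulation. For order one, a bisimulation is obtained from a grid commensurate with $d\tau$, a device familiar from sampled rectangular automata \cite{HK99}.

\begin{proposition}\label{prop:first}
For all $\tau,\eta>0$ there is a finite $F$ such that $\G_1\cong_\eta\G_1|F$.
\end{proposition}

\begin{proof}
Here $Z=[\Delta_{\min},\Delta_{\max}]$, and $z_0,z_1\in Z$ are joined by an edge exactly when $|z_0-z_1|\le d\tau$. Suppose they are joined, and let $(y_0,b,y_1)$ be an edge with $|y_i-z_i|\le\eta$. Put
\[
\underline g(t)=\max\{z_0-dt,\,z_1-d(\tau-t)\},\qquad
\overline g(t)=\min\{z_0+dt,\,z_1+d(\tau-t)\}.
\]
Then $\max\{\underline g,\min\{b,\overline g\}\}$ labels an edge from $z_0$ to $z_1$. It is within $\eta$ of $b$, since $\underline g\le b+\eta$ and $\overline g\ge b-\eta$. So only end points have to be matched.

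Choose $\delta\le\eta$ with $d\tau/\delta\in\mathbb N$, and let $F=Z\cap(\Delta_{\min}+\delta\mathbb Z)$. Relate $z$ to the largest point $\pi(z)$ of $F$ not exceeding $z$. If $|z'-z|\le d\tau$, then $|\pi(z')-\pi(z)|\le d\tau$. Conversely, let $q'\in F$ satisfy $|q'-\pi(z)|\le d\tau$. Then $z'=\min\{q'+z-\pi(z),\Delta_{\max}\}$ satisfies $\pi(z')=q'$ and $|z'-z|\le d\tau$.
\end{proof}

We turn to $\G_2$, and use the normalization
\[
p=\frac1M\Bigl(\Delta-\frac{\Delta_{\max}+\Delta_{\min}}2\Bigr),\qquad
\ell=\frac{\Delta_{\max}-\Delta_{\min}}{2M},\qquad V=\min\Bigl\{\frac dM,\sqrt{2\ell}\Bigr\}.
\]
Thus $\tau^*=2V$. If $|p|\le\ell$ and $|\ddot p|\le1$ on $\R$, Taylor's formula with the steps $\pm\dot p(t)$ gives $|p|+\dot p^2/2\le\ell$. So the admissible signals are those with $|p|\le\ell$, $|\dot p|\le V$ and $|\ddot p|\le1$, and
\[
Z=\{(p,v):\ |v|\le V,\ W(v)\le p\le-W(v)\},\qquad W(v)=v^2/2-\ell .
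\]
Every point of this set is indeed a jet, as one sees by braking to rest in both directions of time. We use the norm $|(p,v)|_*=|p|+2V|v|$, and we write $\Post(z)$ for the set of targets of the edges leaving $z$. This set is convex. For $z=(p_0,v_0)\in Z$ and $|v|\le V$, put
\begin{gather*}
D(v_0,v)=\int_0^\tau\min\{v_0+t,\,V,\,v+\tau-t\}\,dt,\\
C^+_z(v)=p_0+D(v_0,v),\qquad C^-_z(v)=p_0-D(-v_0,-v).
\end{gather*}

Call $g:\R\to\R$ \emph{semiconvex} if $g+t^2/2$ is convex, and \emph{semiconcave} if $-g$ is semiconvex. We need a one--dimensional form of Ilmanen's insertion lemma that preserves the constants. As in \cite{FZ10}, the proof uses a convex envelope.

\begin{lemma}\label{lem:insert}
Let $\underline g\le\overline g$, where $\underline g$ is semiconvex and $\overline g$ is semiconcave and $V$--Lipschitz. There is $p\in C^1(\R)$ with $\underline g\le p\le\overline g$, such that $|\dot p|\le V$ and $\dot p$ is $1$--Lipschitz.
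\end{lemma}

\begin{proof}
Let $p$ be the supremum of all semiconvex functions below $\overline g$. It is semiconvex and lies between $\underline g$ and $\overline g$. For every $\theta\in\R$, the functions
\[
p(\cdot+\theta)-V|\theta|\qquad\text{and}\qquad\tfrac12\bigl(p(\cdot+\theta)+p(\cdot-\theta)-\theta^2\bigr)
\]
are semiconvex and below $\overline g$, hence below $p$. So $p$ is $V$--Lipschitz and semiconcave. A function that is both semiconvex and semiconcave has a $1$--Lipschitz derivative.
\end{proof}

\begin{lemma}\label{lem:twopoint}
Let $\tau>0$ be arbitrary, and let $z_i=(p_i,v_i)\in Z$ for $i=0,1$.
\begin{itemize}
\item[(i)] $z_1\in\Post(z_0)$ if and only if $|v_1-v_0|\le\tau$ and $C^-_{z_0}(v_1)\le p_1\le C^+_{z_0}(v_1)$. Moreover, $|v_1-v_0|\le\tau$ implies $C^-_{z_0}(v_1)\le C^+_{z_0}(v_1)$.
\item[(ii)] If $z_1\in\Post(z_0)$ and $(y_0,b,y_1)$ is an edge with $|y_i-z_i|_*\le\gamma$ for $i=0,1$, then some edge from $z_0$ to $z_1$ has a label within $\gamma$ of $b$.
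\end{itemize}
\end{lemma}

\begin{proof}
A $1$--Lipschitz velocity $[0,\tau]\to[-V,V]$ with end values $v_0,v_1$ exists exactly when $|v_1-v_0|\le\tau$. The largest one is $\min\{v_0+t,V,v_1+\tau-t\}$, and the smallest is $\max\{v_0-t,-V,v_1-\tau+t\}$. Integration gives the necessity in (i) and its last assertion.

Now assume the conditions in (i). Integrate a suitable convex combination of the two extreme velocities, and extend the result affinely. We obtain a function $g$ on $\R$ with $|\dot g|\le V$, $|\ddot g|\le1$ and jets $z_0,z_1$ at $0,\tau$. It may violate $|g|\le\ell$, and we repair this by Lemma~\ref{lem:insert}.

Let $\sat$ be the projection onto $[-V,V]$. For $z=(p,v)\in Z$ put
\[
H^\pm_z(t)=p+\int_0^t\sat(v\pm\theta)\,d\theta .
\]
These functions are $V$--Lipschitz, semiconvex and semiconcave, and have jet $z$ at $0$. Every function with jet $z$ at $0$ that obeys the velocity and acceleration bounds lies between $H_z^-$ and $H_z^+$. Furthermore,
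\begin{equation}\label{huber}
H^+_z\ge p-\frac{v^2}2\ge-\ell,\qquad H^-_z\le p+\frac{v^2}2\le\ell,\qquad\|H^\pm_z-H^\pm_y\|_\infty\le|z-y|_* .
\end{equation}
The last bound holds because $\int_\R|\sat(v+\theta)-\sat(v'+\theta)|\,d\theta=2V|v-v'|$. Define
\[
\underline g=\max\{-\ell,\,H^-_{z_0},\,H^-_{z_1}(\cdot-\tau)\},\qquad
\overline g=\min\{\ell,\,H^+_{z_0},\,H^+_{z_1}(\cdot-\tau)\}.
\]
The function $g$ separates the $H^-$ terms from the $H^+$ terms. Together with \eqref{huber}, this gives $\underline g\le\overline g$. The function supplied by Lemma~\ref{lem:insert} is admissible. It has jets $z_0,z_1$ at $0,\tau$, since at each of these times it lies between two functions with that jet. This proves (i).

For (ii), extend $b$ to an admissible signal on $\R$. By \eqref{huber}, both $H^-$ terms are at most $b+\gamma$, and both $H^+$ terms are at least $b-\gamma$. So Lemma~\ref{lem:insert} applies to $\max\{\underline g,b-\gamma\}$ and $\min\{\overline g,b+\gamma\}$.
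\end{proof}

For the rest of this subsection let $\tau\ge2V$, so that the condition $|v_1-v_0|\le\tau$ always holds. The peak of the largest velocity from $v_0$ to $v$ is
\begin{equation}\label{peak}
w=\min\Bigl\{V,\frac{\tau+v_0+v}2\Bigr\},\qquad\text{and}\qquad\max\Bigl\{v_0,\frac{V+v}2\Bigr\}\le w\le V .
\end{equation}
Direct integration gives
\begin{equation}\label{Dformula}
D(v_0,v)=w(\tau+v_0+v)-w^2-\frac{v_0^2+v^2}2\ \ge\ w^2-\frac{v_0^2+v^2}2,
\end{equation}
and $\partial D/\partial v_0=w-v_0$, $\partial D/\partial v=w-v$. Since $p_0\ge W(v_0)$, we also have
\begin{equation}\label{wall}
C^+_z(v)-W(v)\ge w^2-v^2,\qquad\text{which is nonnegative for }v\ge-V/3 .
\end{equation}

Put $\chi(v)=Vv+v|v|/2$, and define a metric on $Z$ by
\[
\rho\bigl((p,v),(p',v')\bigr)=\max\bigl\{|p-p'|,\ |p-p'+\chi(v)-\chi(v')|\bigr\}.
\]
Since $V\le\chi'\le2V$, we have $\rho(z,z')\le|z-z'|_*\le5\rho(z,z')$. The symmetry $z\mapsto-z$ preserves $Z$, the edges and $\rho$, and exchanges the roles of $C^+$ and $C^-$. Define the \emph{corner moves}
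\[
c^+(z)=(C^+_z(V),V),\qquad c^-(z)=(C^-_z(-V),-V).
\]
The next lemma is the central estimate.

\begin{lemma}\label{lem:key}
Let $\tau\ge2V$, $0<\gamma\le V^2$ and $\delta=\gamma^2/(64V^2)$. Let $y,z\in Z$ satisfy $\rho(y,z)\le\gamma$, and let $y'\in\Post(y)$. Then there is $z'\in\Post(z)$ such that at least one of the following holds:
\begin{itemize}
\item[(a)] $\rho(y',z')\le\gamma-\delta$;
\item[(b)] $\rho(y',z')\le\gamma$ and $z'\in\{c^+(z),c^-(z)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{peak}, $0\le\partial D/\partial v_0\le V+|v_0|=\chi'(v_0)$. Hence $C^+_y(v)-C^+_z(v)$ is a convex combination of the two differences that appear in $\rho(y,z)$. Using the symmetry as well, we get
\begin{equation}\label{nonexp}
|C^\pm_y(v)-C^\pm_z(v)|\le\gamma\qquad(|v|\le V).
\end{equation}
If $y'\in\Post(z)$, take $z'=y'$. Otherwise write $y'=(p_1,v_1)$ and $C=C^+_z$. By Lemma~\ref{lem:twopoint}(i), \eqref{nonexp} and the symmetry, we may assume that
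\[
e:=p_1-C(v_1)\in\,]0,\gamma].
\]
We look for $z'$ of the form $(C(v_1+\theta),v_1+\theta)$, with $0\le\theta\le V-v_1$. By Lemma~\ref{lem:twopoint}(i), such a point belongs to $\Post(z)$ as soon as it belongs to $Z$. We have $\rho(y',z')=\max\{|\alpha_1|,|\alpha_2|\}$, where
\[
\alpha_1=C(v_1+\theta)-p_1,\qquad\alpha_2=\alpha_1+\chi(v_1+\theta)-\chi(v_1).
\]
Since $C'(v)=w-v\ge(V-v)/2\ge(v_1+\theta-v)/2$, integration gives
\begin{equation}\label{lower}
-e+\theta^2/4\le\alpha_1\le\alpha_2 .
\end{equation}
Let $\theta_0=\min\{e/(4V),\,V-v_1\}$.

\emph{Case 1: $C(v_1+\theta_0)\ge W(v_1+\theta_0)$.} Take $\theta=\theta_0$. We have $(C+W)(v_1)\le-e$ and $(C+W)'=w\le V$. So $(C+W)(v_1+\theta)\le0$, and $z'\in Z$. Since $C'+\chi'\le4V$, we also have $\alpha_2\le-e+4V\theta\le0$. By \eqref{lower}, $\rho(y',z')\le e-\theta^2/4$.

\emph{Case 2: $C(v_1+\theta_0)<W(v_1+\theta_0)$.} By \eqref{wall} and continuity, there is $\theta>\theta_0$ with $v_1+\theta\le-V/3$ and $C(v_1+\theta)=W(v_1+\theta)$. For this $\theta$ we have $z'\in Z$. On $[v_1,v_1+\theta]$,
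\[
(C-W)'(v)=w-2v\ge\frac{V-3v}2\ge V+\frac32(v_1+\theta-v).
\]
Integrating, and using $p_1\ge W(v_1)$, we obtain
\[
e\ge W(v_1)-C(v_1)\ge V\theta+3\theta^2/4 .
\]
For $v\le0$ we have $W'+\chi'=V$. Using $p_1\ge W(v_1)$ again, we get $\alpha_2\le V\theta\le e-3\theta^2/4$. By \eqref{lower}, $\rho(y',z')\le e-\theta^2/4$ in this case too.

In both cases, either $\theta=V-v_1$ or $\theta\ge e/(4V)$. The first alternative gives (b). The second gives $\rho(y',z')\le e-e^2/(64V^2)\le\gamma-\delta$, because the middle expression increases with $e$ on $[0,V^2]$.
\end{proof}

\begin{proposition}\label{prop:second}
If $\tau\ge\tau^*$, then for every $\eta>0$ there is a finite $F$ such that $\G_2\cong_\eta\G_2|F$.
\end{proposition}

\begin{proof}
Let $\gamma=\min\{V^2,\eta/(5M)\}$ and $\delta=\gamma^2/(64V^2)$.

\emph{Step 1: a finite set that is $\delta$--dense in every $\Post(z)$.} Let $z=(p_0,v_0)$. The set $\Post(z)$ is bounded above by the graphs of $C^+_z$ and $-W$, and below by those of $C^-_z$ and $W$. At $v=0$ each upper bound exceeds each lower bound by at least $V^2/4$. For the pairs $(C_z^+,W)$ and $(-W,C_z^-)$, this follows from \eqref{peak}, \eqref{wall} and the symmetry. For $(-W,W)$ it follows from $2\ell\ge V^2$. For the last pair, \eqref{peak} and \eqref{Dformula} give
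\[
D(|v_0|,0)+D(-|v_0|,0)\ge V^2+V^2/4-v_0^2\ge V^2/4 .
\]
All four bounds are $2V$--Lipschitz in $v$, so $\Post(z)$ contains a closed $|\cdot|_*$--ball of radius $V^2/8$.

The $|\cdot|_*$--diameter of $Z$ is at most $10\ell$. Put $\lambda=\delta/(10\ell)$, and let $F_0\subset Z$ be a finite set that meets every closed ball of radius $\lambda V^2/8$ contained in $Z$. Contract the ball found above by the factor $\lambda$ towards any given point of $\Post(z)$. By convexity, that point is within $\delta$ of $F_0\cap\Post(z)$ in the norm $|\cdot|_*$, and hence in $\rho$.

\emph{Step 2: closure under corner moves.} Let $F$ be the smallest subset of $Z$ that contains $F_0$, and contains $c^\pm(q)$ whenever $q\in F$ and $c^\pm(q)\in Z$. A corner move always ends at a point with $|v|=V$. By \eqref{Dformula},
\[
D(V,V)=V\tau,\qquad D(-V,V)=V\tau-2V^2 .
\]
So, on points with $|v|=V$, the move $c^\pm$ changes the quantity $p+Vv$ by exactly $\pm V\tau$. Therefore all points of $F\setminus F_0$ have $|v|=V$, and their values of $p+Vv$ lie in finitely many classes modulo $V\tau$. Since $Z$ is bounded, $F$ is finite.

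\emph{Step 3: the bisimulation.} Relate $z\in Z$ to $q\in F$ when $\rho(z,q)\le\gamma$. If $q'\in F\cap\Post(q)$, Lemma~\ref{lem:key} gives $z'\in\Post(z)$ with $\rho(z',q')\le\gamma$.

Conversely, let $z'\in\Post(z)$, and apply Lemma~\ref{lem:key} to get a point of $\Post(q)$. In case (b) this point already lies in $F$. In case (a), Step 1 allows us to replace it by a point of $F\cap\Post(q)$ at distance at most $\delta$. Either way we obtain $q'\in F\cap\Post(q)$ with $\rho(z',q')\le\gamma$.

In both directions Lemma~\ref{lem:twopoint}(ii) matches the normalized labels within $5\gamma$. So the delays are matched within $5M\gamma\le\eta$.
\end{proof}

\subsection{An Obstruction Below the Threshold}

Consider the linear plant
\begin{equation}\label{linear}
\dot y(t)=-y(t)+u(t-r),\qquad\dot\zeta(t)=-\zeta(t)+y(t-\Delta(t)),
\end{equation}
with $y,\zeta\in\R^2$ and $U=[-1,1]^2$. Two solutions with the same input and the same measurable delay differ at time $t\ge0$ by at most $(1+te^{\Delta_{\max}})e^{-t}$ times their initial distance. The unit ball of $\mathcal C$ is invariant. So (H.0)--(H.2) hold for every generator and every Lipschitz $\xi_0$ in that ball.

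Choose $N\in\mathbb N$ with $N\tau\ge\Delta_{\max}$. Let $u^*:\R\to\{-1,1\}^2$ be a square wave whose first coordinate changes sign at the even multiples of $N\tau$, and whose second coordinate changes sign at the odd multiples. Let $a_k^*$ be its value on $]k\tau,(k+1)\tau[$. The periodic solution $y^*$ of $\dot y=-y+u^*$ satisfies $\|y^*\|_\infty=\tanh(N\tau)<1$. On any open interval of length at most $N\tau$, one coordinate of $u^*$ is constant. Hence
\begin{equation}\label{clock}
\|y^*(t)-y^*(t')\|\ge(1-\tanh(N\tau))\,|t-t'|\qquad\text{if }|t-t'|\le\Delta_{\max}.
\end{equation}
We take $\xi_0=(y^*|_{[-\Delta_{\max},0]},0)$, and put $\tau_0=\min\{\tau,\Delta_{\max}\}$ and $c_0=4/(1-e^{-\tau_0})$. The next lemma says that the outputs of this plant reveal the delay.

\begin{lemma}\label{lem:observe}
There is $c>0$ such that the following holds for all $\varepsilon\in\,]0,1]$ and $k\ge1$. Consider two solutions of \eqref{linear} from $\xi_0$, with inputs $a_j,a_j'$ and with delays $\Delta,\Delta'$ that are $d$--Lipschitz on each period. Suppose that their states at the times $\tau,\dots,k\tau$ differ by at most $2\varepsilon$. Then:
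\begin{itemize}
\item[(i)] $\|a_j-a_j'\|\le c_0\varepsilon$ for all $j<k$;
\item[(ii)] if for each $j<k$ one of $a_j,a_j'$ is within $c_0\varepsilon$ of $a_j^*$, then the left limits of $\Delta$ and $\Delta'$ at $k\tau$ differ by at most $c\sqrt\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the identity
\[
(y-y')(t)=e^{-\tau_0}(y-y')(t-\tau_0)+(1-e^{-\tau_0})(a_j-a_j'),\qquad t=(j+1)\tau .
\]
In (ii), both inputs are therefore within $2c_0\varepsilon$ of $u^*$. So $y$ and $y'$ are within $2c_0\varepsilon$ of $y^*$ on $[-\Delta_{\max},k\tau]$.

On $[k\tau-\tau_0,k\tau]$ the function $\zeta-\zeta'$ is bounded by $2\varepsilon$, and its derivative is Lipschitz with constant $8+4d$. Taylor's formula with the step $\tau_0\sqrt\varepsilon$ bounds its left derivative at $k\tau$ by $(4/\tau_0+(4+2d)\tau_0)\sqrt\varepsilon$. By \eqref{linear}, the vectors $y^*(k\tau-\Delta(k\tau^-))$ and $y^*(k\tau-\Delta'(k\tau^-))$ then differ by at most a constant times $\sqrt\varepsilon$. Now apply \eqref{clock}.
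\end{proof}

\begin{theorem}\label{thm:negative}
Let $\tau<\tau^*$, and let $\Sigma$ be the plant \eqref{linear} with the above $\xi_0$. For all sufficiently small $\varepsilon$, no transition system with finitely many states is A$\varepsilon$A bisimilar to $T=T_\tau(\Sigma,\G_2)$.
\end{theorem}

\begin{proof}
We use normalized delays. Let $p^*$ be the $2\tau$--periodic function with jet $(0,-\tau/2)$ at time $\tau$, such that $\ddot p^*=1$ on $]\tau,2\tau[$ and $\ddot p^*=-1$ on $]2\tau,3\tau[$. Since $\tau<2V$,
\[
|\dot p^*|\le\tau/2<V,\qquad|p^*|+(\dot p^*)^2/2=\tau^2/8<\ell .
\]
So the jets of $p^*$ form a compact subset of the interior of $Z$. Hence there is $\mu>0$ with the following property. From any point within $\mu$ of the jet of $p^*$ at a sampling time, applying the acceleration of $p^*$ for the next period defines an edge. Let $\varepsilon\le1$ be so small that $\omega=c\sqrt\varepsilon/M$ satisfies $\omega\le\min\{\mu/2,\mu^2/32\}$.

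Suppose that $R$ is an A$\varepsilon$A bisimulation between $T$ and a system $\hat T$ with finitely many states. Let $E$ be the set of pairs of states of $T$ that are related by $R$ to a common state of $\hat T$. The relation $E$ is symmetric and, by composition, is an alternating $2\varepsilon$--approximate simulation from $T$ to itself. Thus, at a pair in $E$, we may prescribe the control on either side and the edge on the other side. The remaining control and edge can then be chosen so that the successors are again in $E$.

\emph{Step 1: two related states with different delay speeds.} At the initial states, let $\hat a$ be the answer of $\hat T$ to the control $a_0^*$, and let $a'$ be the answer of $T$ to $\hat a$. Every successor of the initial state of $T$ under $a'$ is related by $R$ to a state of $\hat T$, and by $E$ to a successor under $a_0^*$. By Lemma~\ref{lem:observe}(i), $\|a'-a_0^*\|\le c_0\varepsilon$.

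For each $j\ge2$, choose a successor under $a'$ whose node is $(0,-\tau/2+2^{-j}\mu)$. This is possible because every node of $Z$ is the target of an edge leaving $\star$. Two of these successors are related to the same state of $\hat T$. We obtain a pair in $E$ with nodes
\[
(0,-\tau/2+\sigma)\quad\text{and}\quad(0,-\tau/2+\sigma'),\qquad 0<\sigma'\le\sigma/2,\quad\sigma\le\mu/4 .
\]

\emph{Step 2: the difference of speed persists.} We extend these two runs within $E$, and call their normalized delays $p$ and $p'$. In a period $[k\tau,(k+1)\tau]$ where $\ddot p^*=1$, prescribe $\ddot p=1$ in the first run and the control $a_k^*$ in the second. In a period where $\ddot p^*=-1$, prescribe $\ddot p'=-1$ in the second run and the control $a_k^*$ in the first. This can be done whenever both jets at time $k\tau$ are within $\mu$ of the jet of $p^*$, which is true for $k=1$.

Suppose that the runs have been built up to time $k\tau$. On $[\tau,k\tau]$ the function $e_1=p-p^*$ is convex and the function $e_2=p'-p^*$ is concave. Both vanish at $\tau$. Hence
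\[
\dot e_1\ge\sigma,\qquad\dot e_2\le\sigma'\le\dot e_1/2 .
\]
For the gap $g=e_1-e_2=p-p'$, this gives $\dot g\ge\sigma/2$ and $|\dot e_i|\le2\dot g$, and so $|e_i|\le2g$, for $i=1,2$. Since $\ddot g\le2$ and $\dot g>0$, integration of $2\dot g\ddot g\le4\dot g$ gives $\dot g^2\le\sigma^2+4g$.

By Lemma~\ref{lem:observe}(ii), $g(k\tau)\le\omega$. At time $k\tau$ we therefore have
\[
|e_i|\le2\omega\le\mu,\qquad|\dot e_i|\le2\sqrt{\mu^2/16+\mu^2/8}<\mu .
\]
So the construction continues for all $k$, and $g(k\tau)\le\omega$ for all $k$. This contradicts $g(k\tau)\ge(k-1)\tau\sigma/2$.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $\tau>0$, and let $\tau^*$ be given by \eqref{taustar}. In (i), (ii) and (iv), let $\varepsilon>0$ and let $\Sigma$ satisfy (H.0), (H.1), and either (H.2) or (H.2$'$), for the generator $\G$ named there.
\begin{itemize}
\item[(i)] If $\G=\G_1$, or if $\G$ is any generator with finitely many nodes, then $T_\tau(\Sigma,\G)\cong^\alt_\varepsilon\hat T$ for some finite $\hat T$.
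\item[(ii)] If $\G=\G_2$ and $\tau\ge\tau^*$, the same conclusion holds.
\item[(iii)] If $\tau<\tau^*$, there is a linear plant $\Sigma$ with $n=4$ and $m=2$, satisfying (H.0)--(H.2), such that for all sufficiently small $\varepsilon$ no finite transition system is A$\varepsilon$A bisimilar to $T_\tau(\Sigma,\G_2)$.
\item[(iv)] If $\G=\G(\Omega)$ for a convex constraint $\Omega$ of any order, then some finite $\hat T$ satisfies
\[
\hat T\preceq^\alt_\varepsilon T_\tau(\Sigma,\G)\preceq^\alt_\varepsilon\hat T .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (iii) is Theorem~\ref{thm:negative}. For the other parts apply Theorem~\ref{thm:transfer}. If $\G$ has finitely many nodes, take $\hat\G=\G$. Otherwise take $\hat\G=\G|F$, with $F$ from Proposition~\ref{prop:first} in (i), from Proposition~\ref{prop:second} in (ii), and from Proposition~\ref{prop:convex} in (iv).
\end{proof}

By Remark~\ref{rem:compare}, the one--node case of (i) contains the existence statement of \cite[Theorem 5.8]{PPD}. It needs no differentiability of $f$, $\xi_0$ or $\Delta$, no input or delay gains, and no relation between $\tau$ and $\Delta_{\max}$.

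\begin{remark}
A state feedback for $T=T_\tau(\Sigma,\G(\Omega))$ may use the current jet of the delay. The models above also serve for controllers that do not measure it. Let a controller be a function of past and present measurements, each lying within $\nu$ of the corresponding output. Match the path of delays, keep the measurements unchanged, and apply Lemma~\ref{lem:shadow}. This gives two facts.
\begin{itemize}
\item For a controller with values in $\hat U$, each closed--loop run of $T$ with measurement error $\nu$ is $\varepsilon$--close to a closed--loop run of $\hat T$ with error $\nu+\varepsilon$.
\item For any controller, each run of $\hat T$ under its rounding to $\hat U$, with error $\nu$, is $\varepsilon$--close to a run of $T$ under the original controller, with error $\nu+\varepsilon$.
\end{itemize}
Synthesis on $\hat T$ is thus sound and complete up to these margins, at every sampling time.
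\end{remark}

\section{Construction of Symbolic Models}

The generators $\G|F$ have finitely many nodes but uncountably many edges. In \cite{PPD}, the analogous difficulty is resolved by admitting all quantized splines as delays, at the cost of one of the two alternating simulations. Lemma~\ref{lem:twopoint} lets us decide which splines are needed, so that both are kept.

\begin{theorem}
Let $U$ be a box with rational vertices, and let $\tau,\varepsilon,d,M,\Delta_{\min},\Delta_{\max}$ be rational. Suppose that $f$, $\xi_0$ and $\beta$ are computable, and that $B_X$ and Lipschitz bounds for $f$ and $\xi_0$ are given. For $\G\in\{\G_1,\G_2\}$, finite models as in parts (i), (ii) and (iv) of Theorem~\ref{thm:main} can be computed in finitely many steps, under the assumptions of those parts.
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:shadow} yields a suitable rational $\eta$. Apply the relevant proposition of Section 5.2 with precision $\eta/2$. Since $Z$ is given by explicit polynomial inequalities, this produces a set $F$ with algebraic coordinates. The closure under corner moves terminates because $F$ is finite.

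Divide $[0,\tau]$ at equally spaced times $t_0,\dots,t_J$, with $d\tau/J\le\eta/8$. For $q,q'\in F$, the tuples of jets taken at these times by edges from $q$ to $q'$ form an explicit semialgebraic set. For $\G_1$ this is immediate. For $\G_2$ it follows from gluing and from Lemma~\ref{lem:twopoint}(i), with $\tau/J$ in place of $\tau$.

Let $Y$ be a finite $\eta/8$--dense set of rationals in $[\Delta_{\min},\Delta_{\max}]$. For each $(y_0,\dots,y_J)\in Y^{J+1}$, the decision procedure for real closed fields \cite{Tar51} determines whether some edge $(q,b,q')$ satisfies $|b(t_i)-y_i|\le\eta/8$ for all $i$. If so, insert edges from $q$ and from $\star$ to $q'$, labelled by the piecewise linear interpolant of the $y_i$. This interpolant is within $\eta/4$ of every such $b$. The resulting generator $\hat\G$ has finitely many edges, and the identity on nodes shows that $\hat\G\cong_{\eta/2}\G|F$. By composition, Theorem~\ref{thm:transfer} applies to $\hat\G$.

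Each value $\Psi(\hat\phi,\hat a,\hat b)$ can be computed to any accuracy by Picard iteration. Some element of $\mathcal X_h$ lies within $\eta/2$ of it, so a finite search finds one within $\eta$. The same applies to $\xi_0$. Exploration from the initial state terminates because $\hat T$ has finitely many states.
\end{proof}

\section{An illustrative example}\label{sec:example}

The example in \cite[Section 7]{PPD} is
\begin{align*}
\dot x_1(t)&=-8x_1(t)+\tanh x_2(t-\Delta(t)),\\
\dot x_2(t)&=-9x_2(t)+\sin x_1(t-\Delta(t))+u(t-r)\cos x_2(t),
\end{align*}
with $\xi_0=0$, $|u|\le0.3$, $\Delta\in[10^{-3},10^{-2}]$, $d=0.2$ and $M=10^{-3}$. Its solutions stay in the ball of radius $1/6$. For equal inputs and equal measurable delays, the difference $e$ of two solutions satisfies $\frac{d}{dt}\|e(t)\|\le-8\|e(t)\|+\|e_t\|_\infty$ almost everywhere. Since $6+e^{6\Delta_{\max}}<8$, comparison with $e^{-6t}$ gives \eqref{gas} with $\beta(\omega,t)=e^{-6(t-\Delta_{\max})}\omega$. So (H.0)--(H.2) hold for every generator and every $\tau$.

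For these delay bounds, $\tau^*=2\min\{200,3\}=6$. The plant has computable bisimilar models for $\G_2$ when $\tau\ge6$, and for $\G_1$ at every rational $\tau$. The value $\tau=2$ used in \cite{PPD} lies below the threshold. There, Theorem~\ref{thm:main}(iv) gives a model for $\G_2$ with alternating simulations in both directions. Part (iii) shows that (H.0)--(H.2) alone cannot guarantee a bisimulation.

The same numbers show the effect of choosing the delay anew in each period. With $\tau=2$, a signal of $\G_2$ changes by at most $MV\tau=0.006$ between consecutive sampling times. The one--node generator can alternate between the constant delays $0.001$ and $0.01$. Apply this alternating delay and the inputs $a_k^*$ to the plant \eqref{linear}. By Lemma~\ref{lem:observe}, if $\varepsilon\le1$ and $2c\sqrt\varepsilon<0.003$, no run of that plant with a delay from $\G_2$ reproduces the resulting outputs within $2\varepsilon$. The two sampled systems are thus a fixed distance apart, which no refinement of the quantization removes.

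\section{Conclusion}

For $\delta$--GAS time--delay systems with bounded trajectories, we determined the sampling times at which finite alternating approximately bisimilar models are guaranteed when the bounds on the delay hold across sampling instants. These are all $\tau>0$ for a bound on the rate, and exactly the $\tau\ge\tau^*$ for bounds on rate and acceleration. Alternating simulations in both directions are available at every sampling time and for convex constraints of every order. We have not determined when bisimilar models exist for constraints of order three or more, or which individual plants admit them below $\tau^*$. We have not tried to minimize the size of the models.

\section{Appendix: Notation}

We write $\mathbb N$ for the positive integers, $\|\cdot\|$ for the maximum norm of a vector, and $\|\cdot\|_\infty$ for the essential supremum norm of a function. Balls refer to these norms unless another is named. A subset is $\delta$--dense in a set if every point of the set is within $\delta$ of one of its points. The segment $x_t$ is defined by $x_t(\theta)=x(t+\theta)$ for $\theta\in[-\Delta_{\max},0]$, and $x_t(\phi,u,\Delta)$ is the segment of the solution with initial state $\phi$, input $u$ and delay $\Delta$. A $\mathcal{KL}$ function $\beta(\omega,t)$ is continuous, vanishes at $\omega=0$, increases strictly in $\omega$, and decreases to zero as $t\to\infty$. For a relation $R$, we put $R^{-1}=\{(q',q):(q,q')\in R\}$.

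\end{document}
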